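\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Finite Termination of the Dual Method\\ for Minimax Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the finite termination theorem of Ren and Zhang for their dual active set method for minimax quadratic programs with coupled inequality constraints. The proof rests on one inequality: every dual search direction has positive inner product with the initial vector of constraint values. This inequality both prevents cycling and certifies infeasibility. The only result used from optimization theory is the multiplier rule for linear constraints. Two small examples show that the stopping test of the method does not by itself guarantee a local minimax point of the whole problem, and we give conditions under which it does.
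\end{abstract}

\section{Introduction}\label{section1}

We study the problem
\begin{align}\label{problem}
\left\lbrace
\begin{aligned}
\min_{x\in\mathbb{R}^{n_x}}\max_{y\in\mathbb{R}^{n_y}}\quad & f(z)=\frac12 z^TGz+c^Tz,\\
{\rm s.t.}\quad & s(z)=Dz+h\le 0,
\end{aligned}\right.
\qquad
G=\begin{bmatrix}G_{11}&G_{12}\\G_{12}^T&G_{22}\end{bmatrix},\quad
D=\begin{bmatrix}A&B\end{bmatrix},
\end{align}
where $z=(x,y)$, the matrix $G$ is symmetric, and the $m$ constraints restrict the inner maximization. Throughout,
\begin{align}\label{standing}
G_{22}\prec0,\qquad \Gamma_\emptyset:=G_{11}-G_{12}G_{22}^{-1}G_{12}^T\succ0.
\end{align}
This is the setting of Ren and Zhang~\cite{RZ}. The second condition is part of their requirement that the starting point form an S-pair with the empty active set.

Local minimax points were introduced by Jin et al.~\cite{JNJ} and extended to coupled constraints by Dai and Zhang~\cite{DZ}; see Ma and Ye~\cite{MY} for further optimality conditions. Tsaknakis et al.~\cite{THZ} developed a duality theory for linear coupled constraints, and Cipolla et al.~\cite{CSZ} recently gave an interior point method for the quadratic case. Ren and Zhang adapted the dual method of Goldfarb and Idnani~\cite{GI} to Problem~\eqref{problem}. Their main result \cite[Theorem~6]{RZ} says that, under Assumption~\ref{assumption} below, finitely many steps suffice to solve the problem or to detect infeasibility. Their proof, the only one we know, tracks $f$, which can rise during a step. It uses projection operators, Woodbury and block Cholesky computations, separate theorems for the two signs of the curvature, a summation over consecutive steps, and the second-order theory of~\cite{DZ}.

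We track a linear function of the multipliers instead. Let $b$ be the vector of constraint values at the starting point, and let $v$ be the direction in which the multiplier vector $\lambda$ moves. We show that
\begin{align*}
b^Tv>0
\end{align*}
at every step, whatever the sign of the curvature. Thus $b^T\lambda$ increases and the method cannot cycle. If the step length is infinite, the same inequality makes $v$ a certificate of infeasibility.

Several ingredients are known. For convex quadratic programs, the method of~\cite{GI} is a primal active set method applied to the dual (see~\cite{AA}), and an infinite step gives a Farkas certificate (see~\cite{SS}). Keeping a reduced Hessian positive definite in an indefinite problem is the inertia control of Fletcher~\cite{Fletcher}; see Gill and Wong~\cite{GW}. The role of the matrices $Q_{\alpha\alpha}$ and the monotonicity of the curvature $\kappa$ below appear in \cite[Lemma~4]{RZ} and its proof; we reprove what we need in a few lines. The usual descent argument for the dual quadratic would not suffice for the infeasibility claim, because an unbounded nonconvex program can still have local minimizers.

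The words in \cite[Theorem~6]{RZ} need some care. In the proof given there, \emph{infeasible} means having no local minimax point, and the problem counts as \emph{solved} when the method reaches an S-pair that passes its stopping test. We prove the theorem in this sense with no further hypothesis. The stronger reading, that the returned point is always a local minimax point of Problem~\eqref{problem}, is false. We prove it under a condition on the returned point, which holds in particular when the constraints outside the final active set are strictly satisfied.

Section~\ref{section2} proves the optimality conditions that we need. Section~\ref{section3} describes the search direction, and Section~\ref{section4} states the algorithm and proves the theorem. The counterexamples are in Section~\ref{section5}, and Section~\ref{section6} concludes.

\section{Optimality conditions for minimax quadratic programming}\label{section2}

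For $J\subseteq[m]=\{1,\dots,m\}$, let $P(J)$ be Problem~\eqref{problem} with only the constraints $s_J(z)\le0$, and let $Y_J(x)=\{y: s_J(x,y)\le0\}$.

\begin{definition}\label{minimax}
A feasible point $(x^*,y^*)$ of $P(J)$ is a local minimax point if $y^*$ is a local maximizer of $f(x^*,\cdot)$ on $Y_J(x^*)$, and for all $x$ near $x^*$ one can choose $\omega(x)\in Y_J(x)$ so that
\begin{align*}
f(x,\omega(x))\ge f(x^*,y^*),\qquad \omega(x)\to\omega(x^*)=y^*\quad\text{as }x\to x^*.
\end{align*}
\end{definition}

In \cite{RZ,DZ} the second requirement reads $f(x^*,y^*)\le\max\{f(x,\omega):\omega\in Y_J(x),\ \|\omega-y^*\|\le\rho(\delta)\}$ for small $\delta>0$ and $\|x-x^*\|\le\delta$, where $\rho(\delta)\to0$ as $\delta\to0$. The two forms are equivalent. Given $\rho$, let $\omega(x)$ be a maximizer for $\delta=\|x-x^*\|$. Given $\omega$, let $\rho(\delta)=\sup_{\|x-x^*\|\le\delta}\|\omega(x)-y^*\|$.

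By \eqref{standing}, $G$ is invertible. Put
\begin{align*}
z_0=-G^{-1}c,\qquad b=s(z_0),\qquad Q=-DG^{-1}D^T,\qquad z(\lambda)=z_0+G^{-1}D^T\lambda .
\end{align*}
Thus $z(\lambda)$ is the solution of $\nabla f(z)=D^T\lambda$, and
\begin{align}\label{values}
s(z(\lambda))=b-Q\lambda,\qquad f(z(\lambda))=f(z_0)-\frac12\lambda^TQ\lambda .
\end{align}
We call $(z,\lambda)$ a \emph{KKT pair} of $P(J)$ if
\begin{align*}
z=z(\lambda),\qquad \lambda\ge0,\qquad \supp\lambda\subseteq J,\qquad s_J(z)\le0,\qquad \lambda^Ts(z)=0 .
\end{align*}
The multiplier in~\cite{RZ} is $u=-\lambda$. For an index set $\alpha$ such that $B_\alpha$ has full row rank, define as in~\cite{RZ}
\begin{align*}
\Gamma_\alpha=G_{11}-\begin{bmatrix}G_{12}&A_\alpha^T\end{bmatrix}
\begin{bmatrix}G_{22}&B_\alpha^T\\B_\alpha&0\end{bmatrix}^{-1}
\begin{bmatrix}G_{12}^T\\A_\alpha\end{bmatrix}.
\end{align*}
Since $G_{22}\prec0$, the Lagrange multiplier rule gives the equivalent description
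\begin{align}\label{Gamma}
\xi^T\Gamma_\alpha\xi=\max_\eta\left\lbrace \zeta^TG\zeta:\ \zeta=(\xi,\eta),\ D_\alpha\zeta=0\right\rbrace .
\end{align}

Part~1 of the next lemma is close to \cite[Corollary~2.5]{CSZ}. The matrix $C$ in the proof of part~2 is constructed as in Douglas's factorization lemma~\cite{Douglas}. An empty matrix counts as positive definite.

\begin{lemma}\label{optimality}
Let $z$ be feasible for $P(J)$, and let $\beta=\{i\in J:s_i(z)=0\}$.
\begin{enumerate}
\item If $z$ is a local minimax point of $P(J)$, then $(z,\lambda)$ is a KKT pair of $P(J)$ for some $\lambda$.
\item If $(z,\lambda)$ is a KKT pair of $P(J)$ and $Q_{\beta\beta}\succeq0$, then $z$ is a local minimax point of $P(J)$. If moreover $Q_{\beta\beta}\succ0$, then $B_\beta$ has full row rank and $\Gamma_\beta\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Deleting the other constraints, we may take $J=[m]$. Move the origin to $z_0$, and then complete the square by taking $\Gamma_\emptyset^{1/2}x$ and $(-G_{22})^{1/2}(y+G_{22}^{-1}G_{12}^Tx)$ as new variables. The new $x$ depends only on the old $x$, so local minimax points are preserved. So are $Q$, the KKT pairs, the rank of $B_\beta$ and, by \eqref{Gamma}, the definiteness of $\Gamma_\beta$. We may therefore assume
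\begin{align*}
f(x,y)=\frac12\|x\|^2-\frac12\|y\|^2,\qquad z(\lambda)=(A^T\lambda,-B^T\lambda),\qquad Q=BB^T-AA^T .
\end{align*}
Write $z=(x,y)$. In both parts there is $\lambda\ge0$ with $y=-B^T\lambda$ and $\lambda^Ts(z)=0$; in part~1 this is the multiplier rule for a local maximizer on a polyhedron. For every $\zeta=(\xi,\eta)$ we then have
\begin{align}\label{expansion}
f(z+\zeta)-f(z)=(x-A^T\lambda)^T\xi+\lambda^Ts(z+\zeta)+\frac12\|\xi\|^2-\frac12\|\eta\|^2 .
\end{align}

In part~1, take $\eta=\omega(x+\xi)-y$. Then $s(z+\zeta)\le0$, and \eqref{expansion} gives $0\le(x-A^T\lambda)^T\xi+\frac12\|\xi\|^2$ for all small $\xi$. Hence $x=A^T\lambda$.

In part~2 we have $x=A^T\lambda$, and \eqref{expansion} with $\xi=0$ shows that $y$ maximizes $f(x,\cdot)$ on $Y_J(x)$. The condition $Q_{\beta\beta}\succeq0$ says that $\|A_\beta^Tw\|\le\|B_\beta^Tw\|$ for all $w$. So $B_\beta^Tw\mapsto A_\beta^Tw$ is a well-defined linear map of norm at most one. Extend it by zero on the orthogonal complement of its domain, and call its matrix $C^T$. Then $A_\beta=B_\beta C$ and $\|C\|\le1$. The displacement $\zeta=(\xi,-C\xi)$ satisfies $D_\beta\zeta=0$. Hence $\lambda^Ts(z+\zeta)=0$, and $z+\zeta$ is feasible for small $\xi$. Now \eqref{expansion} gives $f(z+\zeta)\ge f(z)$, so Definition~\ref{minimax} holds with $\omega(x+\xi)=y-C\xi$.

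If $Q_{\beta\beta}\succ0$, then $\|A_\beta^Tw\|<\|B_\beta^Tw\|$ for $w\neq0$. Thus $B_\beta$ has full row rank, $\|C\|<1$, and \eqref{Gamma} gives $\Gamma_\beta\succeq I-C^TC\succ0$.
\end{proof}

\section{Basic method}\label{section3}

The method moves between solutions of subproblems, recorded as follows \cite[Definition~4]{RZ}.

\begin{definition}
We call $(z,\alpha)$ an S-pair of $P(J)$ if $z$ is a local minimax point of $P(J)$ that belongs to a KKT pair, $\alpha=\{i\in J:s_i(z)=0\}$, $B_\alpha$ has full row rank, and $\Gamma_\alpha\succ0$.
\end{definition}

From an S-pair, the method raises the multiplier of a violated constraint $p\notin\alpha$ while keeping $s_\alpha=0$. Suppose that $Q_{\alpha\alpha}\succ0$, and write $\alpha_+=\alpha\cup\{p\}$. The dual direction $v\in\mathbb{R}^m$, the primal direction $d$ and the curvature $\kappa$ are defined by
\begin{align}\label{direction}
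v_p=1,\qquad v_\alpha=-Q_{\alpha\alpha}^{-1}Q_{\alpha p},\qquad \supp v\subseteq\alpha_+,\qquad d=G^{-1}D^Tv,\qquad \kappa=v^TQv .
\end{align}
By construction,
\begin{align}\label{Qv}
Dd=-Qv,\qquad (Qv)_\alpha=0,\qquad (Qv)_p=\kappa .
\end{align}
These are the quantities used in~\cite{RZ}. Indeed, with $N=D_\alpha^T$ and $n^+=D_p^T$, the vectors there are $r=-(N^TG^{-1}N)^{-1}N^TG^{-1}n^+=v_\alpha$ and $Hn^+=G^{-1}(n^++Nr)=d$, and $d^Tn^+=-\kappa$.

We use two immediate consequences of \eqref{Qv}; for the second, substitute $b=s(z(\mu))+Q\mu$ from \eqref{values}:
\begin{align}
(\tau v+w)^TQ(\tau v+w)&=\tau^2\kappa+w^TQw &&\text{if }\tau\in\mathbb{R},\ \supp w\subseteq\alpha,\label{square}\\
b^Tv&=v^Ts(z(\mu))+\kappa\mu_p &&\text{if }\supp\mu\subseteq\alpha_+ .\label{key}
\end{align}

\section{Dual algorithm}\label{section4}

In this notation, \cite[Algorithm~2]{RZ} reads as follows.

\begin{algorithm}\label{dual}
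Dual algorithm of Ren and Zhang:
\begin{description}
\item[Step 0] Set $z\leftarrow z_0$, $\lambda\leftarrow0$, $\alpha\leftarrow\emptyset$ and $K\leftarrow\{i\in[m]:Q_{ii}>0\}$.
\item[Step 1] If $s_j(z)\le0$ for all $j\in K\setminus\alpha$, stop and return $z$. Otherwise choose $p\in K\setminus\alpha$ with $s_p(z)>0$.
\item[Step 2] Compute $v$, $d$ and $\kappa$ from \eqref{direction}. With $\min\emptyset=\infty$, let
\begin{align*}
t_1=\min\left\lbrace-\frac{\lambda_j}{v_j}:j\in\alpha,\ v_j<0\right\rbrace,\qquad
t_2=\begin{cases}s_p(z)/\kappa,&\kappa>0,\\ \infty,&\kappa\le0,\end{cases}
\qquad t=\min\{t_1,t_2\}.
\end{align*}
If $t=\infty$, stop and report infeasibility. Otherwise set $z\leftarrow z+td$ and $\lambda\leftarrow\lambda+tv$, and do one of the following.
\begin{enumerate}
\item[(a)] Full step, $t=t_2$: add $p$ to $\alpha$ and go to Step~1.
\item[(b)] Partial step, $t=t_1$: remove from $\alpha$ an index $k$ attaining $t_1$ and repeat Step~2.
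\end{enumerate}
\end{description}
\end{algorithm}

All choices and ties may be resolved arbitrarily. The printed Step~2(c)ii of~\cite{RZ} omits the update of $z$ when $t_2=\infty$. The proof of Theorem~5 there, and path~6 of Example~2 there, do make this update, and we follow them. Without it the relation $z=z(\lambda)$ would be lost whenever $td\ne0$.

The following is \cite[Assumption~1]{RZ}. It is used only to pass from a subproblem to the whole problem.

\begin{assumption}\label{assumption}
Either Problem~\eqref{problem} has no local minimax point, or $P(J)$ has one for every $J\subseteq K$.
\end{assumption}

The next lemma is the core of the proof.

\begin{lemma}\label{invariant}
Whenever Step~1 or Step~2 is entered,
\begin{align*}
z=z(\lambda),\qquad \lambda\ge0,\qquad s_\alpha(z)=0,\qquad Q_{\alpha\alpha}\succ0 .
\end{align*}
At Step~1, also $\supp\lambda\subseteq\alpha$. At Step~2, also $\supp\lambda\subseteq\alpha_+$, $s_p(z)\ge0$ and $b^Tv>0$.
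\end{lemma}

\begin{proof}
We use induction along the run. The claims hold after Step~0. On passing from Step~1 to Step~2 we have $\lambda_p=0$, so \eqref{key} with $\mu=\lambda$ gives $b^Tv=s_p(z)>0$.

Consider a step of finite length $t\ge0$. It preserves $z=z(\lambda)$ and $\supp\lambda\subseteq\alpha_+$, and it preserves $\lambda\ge0$ because $t\le t_1$. By \eqref{Qv} it leaves $s_\alpha=0$ and changes $s_p$ to $s_p-t\kappa$, which is nonnegative because $t\le t_2$.

After a full step, $s_p(z)=0$ and $\kappa>0$. Every vector supported in $\alpha_+$ has the form $\tau v+w$ with $\supp w\subseteq\alpha$, so \eqref{square} gives $Q_{\alpha_+\alpha_+}\succ0$.

After a partial step, $\lambda_k=0$, and the principal submatrix of $Q_{\alpha\alpha}$ on $\alpha\setminus\{k\}$ is positive definite. Let $v'$ and $\kappa'$ be the next direction and curvature. Since $v'-v$ is supported in the old set $\alpha$, \eqref{square} gives $\kappa'\ge\kappa$. Applying \eqref{key} to both $v'$ and $v$ at the new iterate $(z,\lambda)$, we obtain
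\[
b^Tv'=s_p(z)+\kappa'\lambda_p\ \ge\ s_p(z)+\kappa\lambda_p=b^Tv>0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Algorithm~\ref{dual} is well defined and stops after fewer than $2^{|K|+1}$ executions of Step~2. At each visit to Step~1, $(z,\alpha)$ is an S-pair of $P(\alpha)$, and $f(z)$ strictly decreases from one visit to the next.
\begin{enumerate}
\item If the algorithm stops in Step~1, the final S-pair satisfies every constraint in $K$. If it also satisfies those outside $K$, and $Q_{\beta\beta}\succeq0$ for $\beta=\{i\in[m]:s_i(z)=0\}$, then $z$ is a local minimax point of Problem~\eqref{problem}. In particular, if $s_j(z)<0$ for all $j\notin\alpha$, then $(z,\alpha)$ is an S-pair of Problem~\eqref{problem}.
\item If the algorithm stops in Step~2, then $P(\alpha_+)$ has no local minimax point. Under Assumption~\ref{assumption}, neither does Problem~\eqref{problem}.
\end{enumerate}
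\end{theorem}

\begin{proof}
By Lemma~\ref{invariant}, the directions are well defined, and each step changes $b^T\lambda$ by $t\,b^Tv\ge0$. Between consecutive visits to Step~1, $s_p$ passes from a positive value to zero. So some step has $t>0$, and $b^T\lambda$ strictly increases. At Step~1, $\lambda$ is determined by $\alpha$, because $\supp\lambda\subseteq\alpha$ and $Q_{\alpha\alpha}\lambda_\alpha=b_\alpha$. Hence no set $\alpha\subseteq K$ occurs there twice, and there are at most $2^{|K|}-1$ full steps. Each partial step removes an index added by a full step, and at most one execution has $t=\infty$. This proves the bound.

At Step~1, $(z,\lambda)$ is a KKT pair of $P(\alpha)$ and $Q_{\alpha\alpha}\succ0$, so $(z,\alpha)$ is an S-pair by Lemma~\ref{optimality}. Since $\lambda^T(b-Q\lambda)=0$, formula \eqref{values} gives $f(z)=f(z_0)-\frac12b^T\lambda$, which strictly decreases. If $z$ satisfies all the constraints, then $(z,\lambda)$ is also a KKT pair of $P([m])$. Part~1 now follows from the stopping test and Lemma~\ref{optimality}.

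If $t=\infty$, then $v\ge0$ and $\kappa\le0$. By Lemma~\ref{optimality}, a local minimax point of $P(\alpha_+)$ would give a KKT pair $(z(\mu),\mu)$ of that subproblem. Then \eqref{key} would yield
\begin{align*}
0<b^Tv=v^Ts(z(\mu))+\kappa\mu_p\le0,
\end{align*}
a contradiction. As $\alpha_+\subseteq K$, Assumption~\ref{assumption} gives the last claim.
\end{proof}

This completes the proof of the main theorem. We add two cases in which the conditions in part~1 simplify.

First, the proof never uses the definition of $K$. One may therefore take $K=[m]$ in both the algorithm and Assumption~\ref{assumption}, and then a returned point is feasible. At Step~1, for $j\notin\alpha$, the value $s_j(z)=b_j-Q_{j\alpha}Q_{\alpha\alpha}^{-1}b_\alpha$ is a nonconstant affine function of $h$. So, for $h$ outside a finite union of hyperplanes, every point returned by this variant is a local minimax point of Problem~\eqref{problem}.

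Second, under \cite[Assumption~2]{RZ}, which is $Q\succeq0$, a final feasibility check is enough.

\begin{corollary}
Let $Q\succeq0$. If Algorithm~\ref{dual} returns a point feasible for Problem~\eqref{problem}, that point is a local minimax point. In every other case Problem~\eqref{problem} has no local minimax point.
\end{corollary}

\begin{proof}
The first claim is in Theorem~\ref{main}. If the algorithm stops in Step~2, let $v$ be its last direction. If it returns a point violating a constraint $j\notin K$, let $v$ be the $j$th unit vector. In both cases $v\ge0$ and $v^TQv\le0$, so $Qv=0$. Also $b^Tv>0$, by Lemma~\ref{invariant} in the first case and by $b_j=s_j(z)$ in the second. Hence $v^Ts(z(\mu))=b^Tv>0$ for every $\mu$. There is thus no KKT pair, and Lemma~\ref{optimality} applies.
\end{proof}

\section{Illustrative examples}\label{section5}

We show that neither condition in part~1 of Theorem~\ref{main} can be deleted, even when Assumption~\ref{assumption} holds and a local minimax point exists. Let $n_x=n_y=1$, $\theta\in\{3,5\}$ and
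\begin{align*}
f(x,y)=\frac12x^2-\frac12y^2,\qquad s_1=x+2y+3,\qquad s_2=-x+2y+\theta .
\end{align*}
For these two constraints,
\begin{align*}
Q=\begin{bmatrix}3&5\\5&3\end{bmatrix},\qquad b=\begin{bmatrix}3\\\theta\end{bmatrix},\qquad z(\lambda)=(\lambda_1-\lambda_2,\,-2\lambda_1-2\lambda_2).
\end{align*}
By Lemma~\ref{optimality}, $(0,0)$ is a local minimax point of $P(\emptyset)$, and $\bar z=(1,-2)$ is one of $P(\{1\})$. The point $z^*=(-\theta/3,-2\theta/3)$, with multiplier $(0,\theta/3)$, has $s_1<0=s_2$. So it is a local minimax point of both $P(\{2\})$ and $P(\{1,2\})$.

In both examples below $K=\{1,2\}$, so Assumption~\ref{assumption} holds. If the algorithm first chooses $p=1$, it takes a full step of length one to $\bar z$. Since $s_2(\bar z)=\theta-5\le0$, it returns $\bar z$.

\medskip\noindent
Example 1: Take $\theta=3$ and add the constraint $s_3=x\le0$. Then $Q_{33}=-1$, so Step~1 never tests this constraint. The returned point $\bar z$ violates it, although $z^*=(-1,-2)$ is a local minimax point of the whole problem.

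\medskip\noindent
Example 2: Take $\theta=5$, with no third constraint. Now $\bar z$ is feasible and both constraints are active. If $0<x<1$, then $s_2\le0$ forces $y<-2$, and so $f(x,y)<-\frac32=f(\bar z)$. Thus $\bar z$ is not a local minimax point. It is an analogue of the dead points of nonconvex quadratic programming~\cite{FGM}.

\section{Conclusion}\label{section6}

Finite termination of the dual method, the decrease of the objective between S-pairs, and the validity of the infeasibility test all follow from $b^Tv>0$. This inequality holds when a violated constraint is chosen, and it persists because dropping a constraint cannot lower the curvature $\kappa$. Termination needs neither Assumption~\ref{assumption} nor nondegeneracy. A method that always returns a local minimax point would also have to handle the two situations of Section~\ref{section5}.

\end{document}
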